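\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\begin{frontmatter}

\title{Worst-case infeasibility of linear decision rules trained with contextual information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A linear decision rule fitted to $N$ independent observations of demands and $p$ features is usually required to be feasible only in the observed contexts. The bilevel approach of Mu\~noz, Pineda and Morales is feasible in every context. We determine how large this advantage can be when the constraint is that orders be nonnegative. For the newsvendor problem with fixed costs, fixed $p\ge5$ and a specified tie-breaking rule, the worst-case probability that the fitted rule is infeasible in a new context has exact order $(\ln\ln N)/N$. Hence the classical bound $p/(N+1)$ of scenario optimization fails, while the Vapnik--Chervonenkis bound of order $(\ln N)/N$ is not attained. The latter is attained if the ratio of shortage cost to ordering cost grows fast enough with $N$. It is also attained by the product placement problem on one fixed network with two nodes and one arc. There the exact order is $(p/N)\ln(N/p)$ whenever $p\ge5$ and $N/p$ exceeds an absolute constant. Our worst-case distributions depend on $N$.
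\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Decisions in inventory management, logistics and energy are increasingly made by rules fitted to historical records. These records contain the uncertain quantities together with the \emph{context} in which they were observed. A particularly simple method expresses the decision as a linear function of the context and minimizes the cost that this function would have incurred in the past~\cite{Ban}. The resulting problem is convex, but it enforces the constraints only in contexts that have already occurred.

Mu\~noz, Pineda and Morales~\cite{MPM} propose instead to fit a linear \emph{forecast} and pass it through a deterministic optimization problem. Training becomes a bilevel program, and in return the decision is feasible in every context. They present this guarantee as one of the two main advantages of their approach. In their electricity case study, the linear decision rule is infeasible in $0.1\%$ to $4.9\%$ of the test periods. They give no theoretical bound on this frequency.

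In this paper, we ask how large the frequency can be. We study two of their applications, the newsvendor and product placement problems, with nonnegative orders. The answer does not follow from scenario optimization, because each observation enters both the constraints and the objective. Our contributions are the following:
\begin{itemize}
\item[-] We give a way of constructing distributions under which the sample objective steers the fitted rule toward constraints that were not sampled (Section~\ref{sec:strategy}).
\item[-] For the newsvendor problem with fixed costs, fixed $p\ge5$ and the tie-breaking rule of Section~\ref{sec:framework}, we prove that the worst-case probability of infeasibility is $\Theta((\ln\ln N)/N)$. For service levels of at least one half, we determine the dependence on the costs up to a triple-logarithmic factor (Section~\ref{sec:newsvendor} and \ref{sec:appendix}).
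\item[-] For one fixed two-node network, we prove that this probability is $\Theta((p/N)\ln(N/p))$, uniformly in $p\ge5$ and large $N/p$. Without its single arc, the same network has the smaller newsvendor rate (Section~\ref{sec:placement}).
\end{itemize}
Section~\ref{sec:conclusions} lists the gaps that remain.

\section{Mathematical framework and related work}\label{sec:framework}

Consider a directed network with node-arc matrix $A$, placement costs $h$, shipping costs $g$ and shortage costs $r$. In the product placement problem~\cite{BK,MPM}, a stock $z\ge0$ is placed at the nodes after a context $x\in\R^p$ is observed and before the demand $y\ge0$ is known. The cost is
\begin{equation}\label{eq:cost}
c(z;y)=h^Tz+\min_{f,e\ge0}\{g^Tf+r^Te:\ Af\le z-y+e\},
\end{equation}
where $f$ is the flow and $e$ the unmet demand. With one node and $0<h<r$, this is the newsvendor cost
\begin{equation}\label{eq:nv}
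c(z;y)=hz+r(y-z)^+ .
\end{equation}
Its slope in $z$ is $h$ above the demand and $-u$ below it, where $u=r-h$. The service level is $u/r$.

Given an i.i.d.\ sample $(x_i,y_i)_{i=1}^N$, the decision-rule approach (DR) solves
\begin{equation}\label{eq:DR}
W^{\rm DR}\in\arg\min_W\Big\{\sum_{i=1}^Nc(Wx_i;y_i):\ Wx_i\ge0,\ i=1,\dots,N\Big\}.
\end{equation}
With one node, we write $w^T$ for $W$. We break ties by minimizing $\|w\|_1$ and then taking the lexicographically smallest solution. Only the refined upper bound of Proposition~\ref{prop:upper} uses this convention. For a given network and given costs, we study
\begin{equation}\label{eq:I}
I(N,p)=\sup\ \Prob\big(W^{\rm DR}x\not\ge0\big).
\end{equation}
The probability is over the sample and a new independent context $x$, and the supremum is over all distributions of $(x,y)$.

The bilevel approach (BL) of~\cite{MPM} uses $Wx$ as a demand forecast in a problem that includes the constraint $z\ge0$. It never places a negative order. Thus $I(N,p)$ is exactly the largest advantage in feasibility that BL can have over DR. Equivalently, it measures how often the output of DR may need repair.

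If the objective of \eqref{eq:DR} did not depend on the sample, the scenario approach would bound the probability in \eqref{eq:I} by $p/(N+1)$ for one node~\cite{CC,CG}. That argument uses the fact that deleting any observation outside a small set leaves the solution unchanged, and recent extensions keep a stability requirement of this kind~\cite{Cal}. In \eqref{eq:DR}, deleting an observation also changes the objective.

Chen and Luedtke~\cite{CL} point out this obstacle for sample average approximation in general, and prove bounds with an additional logarithmic factor. Liu~\cite{Liu} avoids that factor when the constraint sets are intersections of a bounded number of nested families. Contexts with arbitrary directions do not have this structure. Lam and Li~\cite{LL} use the Vapnik--Chervonenkis (VC) dimension, as de Farias and Van Roy~\cite{dFVR} did for constraint sampling. For a fixed network, this gives
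\begin{equation}\label{eq:VC}
I(N,p)=O\Big(\frac pN\ln\Big(2+\frac Np\Big)\Big).
\end{equation}
To our knowledge, \eqref{eq:VC} is the best distribution-free bound in the literature for \eqref{eq:DR}. We include its proof as Lemma~\ref{lem:VC}.

For some VC classes, the logarithm is necessary if an adversary chooses among the solutions consistent with the sample~\cite{AO}. Feldman~\cite{Fel} shows, in high dimension, that a convex empirical objective can lead its minimizer to unobserved regions. Our results differ from these works as follows:
\begin{itemize}
\item[-] They concern the solution of the prescribed linear program \eqref{eq:DR}, with as few as five features. The lower bounds hold for every choice among its optimal solutions.
\item[-] The upper bound for the newsvendor problem improves on \eqref{eq:VC}, for fixed costs and dimension, without any assumption on the distribution.
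\item[-] The two-node example shows that no such improvement holds for all networks.
\end{itemize}

\section{Construction strategy}\label{sec:strategy}

We call a pair $(x,y)$ of positive probability an \emph{atom}. The numbers of occurrences of certain rare atoms will serve as the digits of an address. At each address we store a point that violates only constraints of absent atoms, and we make \eqref{eq:DR} move to that point. Storing information in digits is familiar from lower bounds for neural networks~\cite{BMM}. The interpolation inequality below is a strict form of cyclic monotonicity~\cite{Roc}.

Let $\Lambda\subseteq\{0,\dots,K\}^D$ be a set of \emph{leaves}. A \emph{node} of level $j$ is a prefix $\nu=\lambda_{<j}=(\lambda_1,\dots,\lambda_{j-1})$ of a leaf $\lambda$, and we then say that $\lambda$ is \emph{below} $\nu$. We assume that the $j$-th digits of the leaves below $\nu$ form a set $\{0,\dots,K_\nu\}$. Each leaf carries a point $v_\lambda\in\R^3$ and each node a vector $a_\nu\in\R^3$. Put
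\[
\pi_\lambda=\sum_{j=1}^D\lambda_j\,a_{\lambda_{<j}} .
\]

\begin{lem}\label{lem:tree}
Suppose that there are $\gamma_1,\dots,\gamma_D>0$ such that, for every node $\nu$ of level $j$ and all leaves $\lambda,\mu$ below $\nu$:
\begin{itemize}
\item[(i)] $a_\nu^T(v_\mu-v_\lambda)\ge\gamma_j$ if $\mu_j>\lambda_j$;
\item[(ii)] $|a_{\nu'}^T(v_\mu-v_\lambda)|\le2^{j-l}\gamma_j/(8K)$ for every node $\nu'$ of level $l>j$ that extends $\nu$.
\end{itemize}
Let $\eta>0$ satisfy $\eta\|v_\mu-v_\lambda\|_\infty\le\frac14\min_j\gamma_j$ for all leaves. Then there are numbers $\Phi_\lambda>0$ such that
\begin{equation}\label{eq:interp}
\Phi_\mu\ge\Phi_\lambda+\pi_\lambda^T(v_\mu-v_\lambda)+\eta\|v_\mu-v_\lambda\|_\infty\qquad\text{for all }\lambda,\mu\in\Lambda .
\end{equation}
\end{lem}

\begin{proof}
Fix a node $\nu$ of level $j$. By (i), among the leaves below $\nu$, the values $a_\nu^Tv_\lambda$ with $\lambda_j<k$ are separated from those with $\lambda_j\ge k$ by a gap of length at least $\gamma_j$. Let $\theta_{\nu,k}$ be its midpoint, and define
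\[
\phi_\nu(v)=\sum_{k=1}^{K_\nu}(a_\nu^Tv-\theta_{\nu,k})^+,\qquad
\Phi_\lambda=1+\sum_{j=1}^D\phi_{\lambda_{<j}}(v_\lambda).
\]
Let $\lambda\ne\mu$ first differ at level $j$. The quantity $\Phi_\mu-\Phi_\lambda-\pi_\lambda^T(v_\mu-v_\lambda)$ is the sum over $l$ of
\[
\phi_{\mu_{<l}}(v_\mu)-\phi_{\lambda_{<l}}(v_\lambda)-\lambda_l\,a_{\lambda_{<l}}^T(v_\mu-v_\lambda).
\]
For $l<j$ this term is zero, since both points lie in the same affine piece of the same function. For $l=j$, put $\nu=\lambda_{<j}$. The term is the sum of $|a_\nu^Tv_\mu-\theta_{\nu,k}|$ over the thresholds between $a_\nu^Tv_\lambda$ and $a_\nu^Tv_\mu$, so it is at least $\gamma_j/2$. For $l>j$, the first part is nonnegative, and by (ii) each of the other two has absolute value at most $2^{j-l}\gamma_j/8$. The sum is therefore at least $\gamma_j/2-\gamma_j/4$.
\end{proof}

We now work with five features and write $w=(v,s,\tau)\in\R^3\times\R\times\R$. Suppose that finitely many \emph{main} atoms are given. Each has a context of the form $(a,0,0)$ and a cost that is convex and piecewise linear in the order. We say that a sample \emph{selects} the leaf $\lambda$ if two conditions hold:
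\begin{itemize}
\item[(S1)] the point $v_\lambda$ satisfies the constraints of all sampled main atoms;
\item[(S2)] their total cost, as a function of $v$, has a subgradient $\xi$ at $v_\lambda$ with $\|\xi+\pi_\lambda\|_1\le\eta/2$.
\end{itemize}

\begin{lem}\label{lem:steer}
Fix $N$ and assume \eqref{eq:interp}, with all $\Phi_\lambda>0$. There are $6|\Lambda|+7$ \emph{frequent} atoms and one \emph{special} atom, all with the cost \eqref{eq:nv}, with the following property. If a sample of at most $N$ of these and the main atoms contains every frequent atom, contains the special atom exactly once, and selects $\lambda$, then $(v_\lambda,1,\Phi_\lambda)$ is the unique solution of \eqref{eq:DR}.
\end{lem}

\begin{proof}
Let $H>\max_\lambda\|v_\lambda\|_\infty$, and consider the $6|\Lambda|+6$ inequalities
\begin{equation}\label{eq:facets}
\tau\ge s\Phi_\mu+\pi_\mu^T(v-sv_\mu)\pm\eta(v-sv_\mu)_i,\qquad \pm v_i\le Hs,
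\end{equation}
for $\mu\in\Lambda$ and $i=1,2,3$. Each has the form $w^Tx\ge0$, and we create a frequent atom with context $\zeta x$ and demand $0$, where $\zeta>0$ is small. The last frequent atom, the \emph{anchor}, has context $(0,\Gamma,0)$ and demand $\Gamma$, where $\Gamma$ is large. The special atom has context $(0,0,1/h)$ and demand $0$.

The point $w^*=(v_\lambda,1,\Phi_\lambda)$ is feasible by \eqref{eq:interp} and (S1). Ignore for now the costs of the atoms from \eqref{eq:facets}. On the feasible set, the special atom costs $\tau$. Each copy of the anchor costs at least $\Gamma\min\{h,u\}|s-1|$ more than at $w^*$. By (S2) and \eqref{eq:facets} with $\mu=\lambda$, the cost of a feasible $w$ exceeds that of $w^*$ by at least
\begin{multline*}
\tau-\Phi_\lambda+\xi^T(v-v_\lambda)+\Gamma\min\{h,u\}|s-1|\\
\ge\frac\eta2\|v-sv_\lambda\|_\infty+\big(\Gamma\min\{h,u\}-|\Phi_\lambda+\xi^Tv_\lambda|\big)|s-1| .
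\end{multline*}
By (S2), $\xi$ is bounded, so the last coefficient is positive for all large $\Gamma$. A minimizer therefore has $s=1$ and $v=v_\lambda$, and then $\tau=\Phi_\lambda$.

The ignored costs are linear on the feasible set and proportional to $\zeta$. A unique solution of a linear program is preserved by small changes of the objective, and there are finitely many possible samples. Hence a sufficiently small $\zeta$ works for all of them.
\end{proof}

It remains to assign probabilities. For $p\ge5$, put $k=\lfloor p/5\rfloor$ and $n=N/k$.

\begin{prop}\label{prop:assemble}
Assume \eqref{eq:interp} with all $\Phi_\lambda>0$, and let $n$ exceed a sufficiently large absolute constant. Suppose that $|\Lambda|\le n^{0.21}$ and that the main atoms have total probability at most $\sqrt n/N$. Suppose also that, with probability at least $5/6$, a sample of size $N$ selects a leaf $\lambda$ such that $v_\lambda$ violates main atoms of total probability at least $T/N$. Then there is a distribution with $p$ features under which DR is infeasible with probability at least $kT/(6N)$.
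\end{prop}

\begin{proof}
Give the special atom probability $1/N$ and each frequent atom probability $\sqrt n/N$. The total probability used, including the main atoms, is at most $n/N=1/k$. Place $k$ copies of these atoms on disjoint blocks of five coordinates, and put the remaining probability on $(x,y)=(0,0)$. Problem \eqref{eq:DR} then separates by blocks.

In a given block, the special atom occurs exactly once with probability $(1-1/N)^{N-1}\ge1/e$. Some frequent atom is missing with probability at most $(6n^{0.21}+7)e^{-\sqrt n}\le1/e-1/3$. Thus, with probability at least $1/3-1/6$, Lemma~\ref{lem:steer} applies to a leaf that violates atoms of probability at least $T/N$. Summing over the blocks proves the claim.
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Newsvendor problem}\label{sec:newsvendor}

Put $\kappa=r/\min\{h,u\}$. Then $\kappa\ge2$, and $\kappa=r/h$ when the service level is at least one half.

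\begin{thm}\label{thm:nv}
There is an absolute constant $C$ such that the following statements hold for the newsvendor problem with any costs $0<h<r$.
\begin{itemize}
\item[(a)] For all $p\ge1$ and $N\ge3$, with ties broken as in Section~\ref{sec:framework},
\[
I(N,p)\le\frac{Cp}{N}\min\Big\{\ln\Big(2+\frac Np\Big),\ p\ln(\kappa p\ln N)\Big\}.
\]
\item[(b)] If $p\ge5$ and $N\ge Cp$, then
\[
I(N,p)\ge\frac{p}{CN}\ln\ln\frac Np .
\]
\item[(c)] If $p\ge5$, $N\ge Cp$ and $r/h\ge C$, then
\[
I(N,p)\ge\frac{p}{CN}\min\Big\{\ln\frac Np,\ \frac{\ln(r/h)}{\ln\ln\ln(r/h)}\Big\}.
\]
\end{itemize}
\end{thm}

For fixed $p\ge5$, the order is thus $(\ln\ln N)/N$ if $\kappa$ is at most a fixed power of $\ln N$. It is $(\ln N)/N$ if $r/h\ge N^{\ln\ln\ln N}$.

Part (a) is proved in \ref{sec:appendix}. It rests on the fact that neither slope of \eqref{eq:nv} is zero, so every observation adds noise to the gradient wherever the solution lies. We show that this noise masks the cost of all but $(\kappa p\ln N)^{O(p)}$ observations. The masked observations behave as in the scenario approach, and the VC argument is needed only for the others.

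\begin{proof}[Proof of Theorem~\ref{thm:nv}(b)]
We use a short list of atoms and violate the first one that is absent. Let $M=\lfloor\sqrt{\ln n}\rfloor$, $D=K=M$ and $\Lambda=\{0,\dots,M\}^M$. Put $B=2M+3$ and $\delta=B^{-M}/16$. For a leaf $\lambda$, let $t_\lambda=\frac34\delta^{j}$ if its first zero digit is at level $j$, and $t_\lambda=0$ if it has no zero digit. Define
\[
R_\lambda=1+\sum_j\lambda_jB^{-j}\in[1,2],\qquad v_\lambda=R_\lambda(1,t_\lambda,t_\lambda^2),
\]
and $\bar a_j=(1,-3\delta^{-j},2\delta^{-2j})$. Then
\[
\bar a_j^Tv_\lambda=R_\lambda P(t_\lambda/\delta^j),\qquad P(t)=(1-t)(1-2t).
\]
This number is negative if $j$ is the level of the first zero of $\lambda$, and positive otherwise.

Let $\lambda,\mu$ be below a node $\nu$ of level $j$, with $\mu_j>\lambda_j$. Then $R_\mu-R_\lambda\ge B^{-M}/2$. We claim that $\bar a_j^Tv_\mu>\bar a_j^Tv_\lambda$. There are three cases:
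\begin{itemize}
\item[-] If $\nu$ contains a zero, then $t_\lambda=t_\mu$, and the common value of $P$ is positive.
\item[-] If $\nu$ contains no zero and $\lambda_j=0$, then $\bar a_j^Tv_\lambda<0<\bar a_j^Tv_\mu$.
\item[-] Otherwise both values of $P$ lie in $[1-3\delta,1]$, so the difference is at least $B^{-M}/2-6\delta>0$.
\end{itemize}
Let $\gamma>0$ be the smallest of these differences. Set $a_\nu=a_j=\varepsilon^j\bar a_j$ for every node of level $j$. For small $\varepsilon>0$, conditions (i) and (ii) of Lemma~\ref{lem:tree} hold with $\gamma_j=\varepsilon^j\gamma$.

Create $M$ main atoms. The $j$-th has context $(a_j/u,0,0)$, a positive demand larger than $a_j^Tv_\lambda/u$ for all $\lambda$, and probability $T/N$, where $T=\frac12\ln M$. Near each $v_\lambda$, its cost has gradient $-a_j$. Consequently, if the vector $\lambda$ of counts of the main atoms belongs to $\Lambda$, the sample selects $\lambda$. If $\lambda$ has a zero digit, then $v_\lambda$ violates an atom of probability $T/N$.

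Some count exceeds $M$ with probability at most $MT^{M+1}/(M+1)!$. For large $n$, the number of zero counts has mean $M(1-T/N)^N\ge\sqrt M/2$. Its variance is at most its mean, because the indicators of absence have nonpositive covariances. By Chebyshev's inequality, there is no zero count with probability at most $2/\sqrt M$. Both failure probabilities tend to zero as $n$ grows. Since $|\Lambda|=n^{o(1)}$, Proposition~\ref{prop:assemble} applies, and $T$ has order $\ln\ln(N/p)$.
\end{proof}

When $h/r$ is small, an atom whose demand is exceeded has little influence on the objective. The count of one atom can then determine which atom matters next.

\begin{proof}[Proof of Theorem~\ref{thm:nv}(c)]
Rescale the costs so that $r=1$. Take an integer $D$ with $1000\le D\le\frac1{10}\ln n$, and put $K=\lceil\log_2D\rceil+4$ and $B=2K+3$. We require
\begin{equation}\label{eq:hsmall}
h\le B^{-11D}.
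\end{equation}
Since $\ln B=O(\ln\ln D)$, we can choose $D$ of the order of the minimum in (c).

Let $\Lambda$ consist of the $\lambda\in\{0,\dots,K\}^D$ with $\sum_j\lambda_j\le2D$. There are at most $\binom{3D}{D}\le8^D\le n^{0.21}$ leaves and at most $D8^D\le\sqrt n$ nodes. For a leaf or node $\omega$, put $t_\omega=\sum_l\omega_lB^{-l}\in[0,\frac12]$. Set $v_\lambda=(1,t_\lambda,t_\lambda^2)$. For a node $\nu$ of level $j$, define $a_\nu$ and $y_\nu$ by
\[
a_\nu^T(1,t,t^2)=B^{-5j}\big((t-t_\nu)^2-\tfrac12B^{-2j}\big),\qquad
y_\nu=B^{-7j}\big((K+1)^2-\tfrac12\big).
\]
Note that $\|a_\nu\|_1\le1$.

If $\lambda$ is below $\nu$, then $B^j(t_\lambda-t_\nu)\in[\lambda_j,\lambda_j+\frac12]$. Otherwise $B^j|t_\lambda-t_\nu|\ge B/2>K+1$. It follows that
\begin{equation}\label{eq:local}
\begin{aligned}
&a_\nu^Tv_\lambda<y_\nu\ \text{ if $\lambda$ is below $\nu$},\qquad a_\nu^Tv_\lambda>y_\nu\ \text{ otherwise},\\
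&a_\nu^Tv_\lambda<0\ \text{ exactly when $\lambda$ is below $\nu$ and $\lambda_j=0$}.
\end{aligned}
\end{equation}
Condition (i) of Lemma~\ref{lem:tree} holds with $\gamma_j=\frac12B^{-7j}$. In condition (ii), the numbers $t_\lambda,t_\mu,t_{\nu'}$ lie in an interval of length $B^{1-j}$. The left-hand side is therefore at most $B^{-5l}B^{2-2j}$, which suffices because $32K\le B^3$. We may take $\eta=\frac18B^{-7D}$.

For each node $\nu$, create a main atom with context $(a_\nu,0,0)$, demand $y_\nu$ and probability $1/N$. Let $N_\nu$ be its count in the sample. Define a path recursively by $\lambda_j=N_{\lambda_{<j}}$, as long as it remains a prefix of a leaf.

The atoms along a path are distinct and have equal probabilities. Hence each leaf $\lambda$ is reached with the probability that $D$ fixed main atoms have counts $\lambda_1,\dots,\lambda_D$. For $D$ fixed atoms, we have the following estimates:
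\begin{itemize}
\item[-] Some count exceeds $K$ with probability at most $D/(K+1)!\le1/16$.
\item[-] The sum of the counts exceeds $2D$ with probability at most $1/D$, by Chebyshev's inequality.
\item[-] The number of zero counts has mean at least $D/3$ and variance at most $D/4$. It is below $D/4$ with probability at most $36/D$.
\end{itemize}
In addition, Markov's inequality gives $\sum_\nu N_\nu\le16D8^D$ with probability at least $15/16$. The four failure probabilities add up to less than $1/6$.

Outside these failures, the path reaches a leaf $\lambda$. By \eqref{eq:local}, the point $v_\lambda$ satisfies (S1) and violates at least $D/4$ main atoms. The total cost of the sampled main atoms has gradient $h\sum_\nu N_\nu a_\nu-\pi_\lambda$ at $v_\lambda$. By \eqref{eq:hsmall},
\[
\Big\|h\sum_\nu N_\nu a_\nu\Big\|_1\le16D8^DB^{-11D}\le\eta/2,
\]
so (S2) holds. Proposition~\ref{prop:assemble} applies with $T=D/4$.
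\end{proof}

\subsection{Product placement problem}\label{sec:placement}

In a network, the marginal cost of stock can be zero even though all cost coefficients are fixed and positive. Consider two nodes and one arc, from node 1 to node 2, with
\begin{equation}\label{eq:instance}
h=(1,1),\qquad r=(2,2),\qquad g=1 .
\end{equation}
The condition $r>h>0$ of~\cite{MPM} holds.

\begin{thm}\label{thm:placement}
There is an absolute constant $C$ such that, for the network \eqref{eq:instance}, all $p\ge5$, all $N\ge Cp$ and any choice among the solutions of \eqref{eq:DR},
\[
\frac{p}{CN}\ln\frac Np\ \le\ I(N,p)\ \le\ \frac{Cp}{N}\ln\frac Np .
\]
\end{thm}

If the arc is deleted, the problem splits into two newsvendor problems with $\kappa=2$. With ties broken row by row, the order for fixed $p\ge5$ then drops to $(\ln\ln N)/N$.

\begin{proof}
The upper bound follows from Lemma~\ref{lem:VC}, applied to each row of $W$.

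For the lower bound, note that when $z_2=0$ the optimal flow in \eqref{eq:cost} is $\min\{(z_1-y_1)^+,y_2\}$. Hence
\begin{equation}\label{eq:deadzone}
c((z_1,0);y)=y_1+2y_2+(y_1-z_1)^++(z_1-y_1-y_2)^+ .
\end{equation}
Use the leaves, points and main atoms from the proof of Theorem~\ref{thm:nv}(c), now with $D=\lfloor\frac1{10}\ln n\rfloor$. Give the main atom of $\nu$ the demand $(y_\nu,Y)$, where $Y$ exceeds all the numbers $a_\nu^Tv_\lambda$. Give the frequent and special atoms demand zero at node 2. For these atoms, \eqref{eq:deadzone} is the newsvendor cost with $h=1$ and $r=2$.

We first show that node 2 receives no stock. Consider a block in which all frequent atoms and the special atom occur. Let $(v,s,\tau)$ be the entries of the second row of a feasible $W$ in this block. Then $s,\tau\ge0$, and $\|v\|_\infty\le Hs$ by \eqref{eq:facets}. For $z_2\ge0$, the difference $c((z_1,z_2);y)-c((z_1,0);y)$ equals $z_2$ if $y_2=0$, and it is always at least $-z_2$. Replacing $(v,s,\tau)$ by zero preserves feasibility and lowers the cost by at least
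\[
(\Gamma-NH)s+\tau .
\]
Choose $\Gamma>NH$ in Lemma~\ref{lem:steer}. Then these entries vanish in every optimal solution.

In this block, the first row thus minimizes the sum of the costs \eqref{eq:deadzone}. By \eqref{eq:local}, the main atom of $\nu$ has gradient $-a_\nu$ at $v_\lambda$ if $\lambda$ is below $\nu$, and gradient zero otherwise. The total gradient at the leaf reached by the path is exactly $-\pi_\lambda$, so \eqref{eq:hsmall} is not needed. The probability estimates are unchanged, and Proposition~\ref{prop:assemble} gives $I(N,p)\ge kD/(24N)$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have measured the feasibility advantage of the bilevel approach over linear decision rules with nonnegative orders. For fixed $p\ge5$ and the specified tie-breaking rule, its worst-case order is $(\ln\ln N)/N$ for a newsvendor with fixed costs. It is $(\ln N)/N$ for a particular network with one arc. In both cases the bound of scenario optimization fails by an unbounded factor, because the same observations determine the objective and the constraints.

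Some gaps remain. For a newsvendor with fixed costs, the upper bound has a factor $p^2$ and the lower bound a factor $p$. For intermediate values of $r/h\ge2$, the bounds differ by a triple-logarithmic factor. The lower bounds do not cover $p\le4$, and they use distributions that depend on $N$, have no intercept feature and involve very different scales. Finally, the network \eqref{eq:instance} uses the equality $h_1+g=r_2$. It would be interesting to know whether every network whose marginal costs never vanish has the smaller rate.

\appendix

\section{Upper bounds}\label{sec:appendix}

Draw $2N$ independent observations and an independent uniform vector $b\in\{0,1\}^{2N}$. Write $|b|=\sum_jb_j$. Given $|b|=N$, the observations with $b_j=1$ form a training sample and the others form an independent test sample. Thus $N$ times the probability of infeasibility is the expected number of the $2N$ constraints that the fitted rule violates.

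We bound this number for every fixed list of $2N$ observations, so from now on only $b$ is random. Note that $N$ is the most likely value of $|b|$, and that it has probability at least $1/(2N+1)$.

\begin{lem}\label{lem:VC}
Fix constraints $w^Tx_j\ge-a_j$ for $j=1,\dots,2N$, and a set $U$ of indices. Suppose that $w(b)\in\R^p$ satisfies the constraints with $b_j=1$. Given $|b|=N$, the expected number of constraints in $U$ violated by $w(b)$ is at most $2+p\log_2(e+e|U|/p)$.
\end{lem}

\begin{proof}
The sets of violated constraints form a class of VC dimension at most $p$. By Sauer's lemma, they have at most $\Pi=(e+e|U|/p)^p$ traces on $U$. Given $|b|=N$, the vector $b$ vanishes on a fixed set of at least $t$ indices with probability at most $2^{-t}$. The expectation is therefore at most $\sum_{t\ge1}\min\{1,\Pi2^{-t}\}\le2+\log_2\Pi$.
\end{proof}

Taking all indices in $U$ proves \eqref{eq:VC} and the first bound in Theorem~\ref{thm:nv}(a).

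For the second bound, we use a theorem of Alon, Pach, Pinchasi, Radoi\v{c}i\'c and Sharir~\cite[Theorem~1.3]{APPRS}. It states that any two finite multisets of vectors in $\R^d$ have submultisets, each containing at least a fraction $2^{-d-1}$ of the elements, between which the inner products are all nonnegative or all negative. The following consequence uses a standard recursion, as in that paper.

\begin{lem}\label{lem:sequence}
Let each element $i$ of a set of size at least $2^{(p+3)t}$, with $t\ge0$ an integer, carry $(x_i,y_i)\in\R^{p+1}$ and $w_i\in\R^p$. Then there is a sequence of at least $2^{t/2}$ distinct elements such that either $w_i^Tx_j\ge y_j$ whenever $j$ precedes $i$, or $w_i^Tx_j<y_j$ whenever $j$ precedes $i$.
\end{lem}

\begin{proof}
Let $\alpha$ and $\beta$ be the largest lengths of sequences of the two types. We prove $\alpha\beta\ge2^t$ by induction, the case $t=0$ being trivial. Take $2^{(p+3)t}$ elements and split them into equal halves. Apply the quoted theorem to the vectors $(x_j,y_j)$ of the first half and $(w_i,-1)$ of the second. We obtain two subsets of size at least $2^{(p+3)(t-1)}$ between which, say, all inner products are nonnegative. With the obvious notation, $\alpha\ge\alpha_1+\alpha_2$ and $\beta\ge\max\{\beta_1,\beta_2\}$. Hence $\alpha\beta\ge\alpha_1\beta_1+\alpha_2\beta_2\ge2^t$. The other case is symmetric.
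\end{proof}

\begin{prop}\label{prop:upper}
For the newsvendor problem with the tie-breaking rule of Section~\ref{sec:framework} and $N\ge3$, we have $I(N,p)\le Cp^2\ln(\kappa p\ln N)/N$, where $C$ is an absolute constant.
\end{prop}

\begin{proof}
We may assume $p\le N$, since otherwise the bound exceeds one. We may also assume $\kappa\le N$, since otherwise it follows from Lemma~\ref{lem:VC}. For a positive even integer $\ell$, put
\[
\epsilon_1=e^{-\ell/8},\qquad\epsilon_2=2p\big(2(2N+1)p\kappa+1\big)2^{-\ell/2}.
\]
Choose $\ell=O(p\ln N)$ so that
\begin{equation}\label{eq:ell}
2N(2N+1)(5N)^p(\epsilon_1+4\epsilon_2)\le1 .
\end{equation}
If $\ell+p>2N$, then $N=O(p^2)$ and the bound is again trivial. So assume $\ell+p\le2N$.

\medskip\noindent\emph{Step 1: general position.}
Write $c_j(z)=c(z;y_j)$, and note that $c_j\ge hy_j$ on $\R$. Put
\[
\Psi(w)=\varepsilon\|w\|_1+\sum_{i=1}^p\varepsilon^{i+1}w_i,\qquad F_b(w)=\Psi(w)+\sum_jb_jc_j(w^Tx_j).
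\]
A lexicographic linear program is equivalent to a weighted one with sufficiently separated weights. So we can fix a small $\varepsilon>0$ such that, for every $b$, the DR solution $w^0(b)$ is the unique minimizer of $F_b$ on its feasible set.

For $\rho>0$, move each $y_j$ by at most $\rho$ and each $x_j$ by at most $\rho^2$. Relax the constraints to $w^Tx_j\ge-a_j$, with $a_j\in(\rho,2\rho)$. Choose all the new numbers to be algebraically independent over $\mathbb Q$.

For small $\rho$, the point $w^0(b)$ remains feasible, and the objectives are uniformly coercive. Every limit of perturbed minimizers as $\rho\to0$ is therefore feasible and optimal for the original problem, so it equals $w^0(b)$. For small $\rho$, each constraint violated by $w^0(b)$ is then violated, in its perturbed form, by every perturbed minimizer. It suffices to treat the perturbed data, for which we keep the same notation. Let $(P_b)$ be the problem of minimizing $F_b$ subject to the constraints with $b_j=1$.

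Consider the arrangement of the hyperplanes $w^Tx_j=y_j$, $w^Tx_j=-a_j$ and $w_i=0$. By algebraic independence, hyperplanes with a common point have independent normals. There are at most $(5N)^p$ vertices, and each has $2p$ edge directions. Since $F_b$ is coercive and affine on each cell, $(P_b)$ has a minimizer $w(b)$ that is a vertex.

For a vertex $w$, let $V(w)$ be the set of constraints that it violates. Let $J(w)$ be the set of the at most $p$ indices $j$ that have a hyperplane through $w$. The derivative of $F_b$ at $w$ along an edge direction $d$ is
\begin{equation}\label{eq:deriv}
F_b'(w;d)=\Psi'(w;d)+\sum_jb_js_j\,d^Tx_j,\qquad s_j\in\{h,-u\}.
\end{equation}
The slopes $s_j$ do not depend on $b$. For $j\notin J(w)$, the slope is $h$ if $w^Tx_j>y_j$ and $-u$ if $w^Tx_j<y_j$.

Which edge directions are feasible depends only on the bits in $J(w)$. At a minimizer, all feasible edge derivatives are nonnegative. Conversely, a feasible vertex at which they are all positive is the unique minimizer. The same statements hold after a linear function is added to $F_b$.

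\medskip\noindent\emph{Step 2: rounding to a lattice.}
We use greedy dissociated sets, as in inverse Littlewood--Offord theory~\cite{TV}, together with a basis of maximal determinant, as in~\cite{AK}. For an edge direction $d$ and a set $S$ of indices, define
\[
\operatorname{gap}_d(S)=\min\Big\{\Big|\sum_{j\in S}\sigma_j\,d^Tx_j\Big|:\ 0\ne\sigma\in\{-1,0,1\}^S\Big\},
\]
with $\operatorname{gap}_d(\emptyset)=\infty$. Up to scale, $d$ is determined by at most $p-1$ of the vectors $x_j$. For the other indices, the numbers $d^Tx_j$ are linearly independent over $\mathbb Q$. We can therefore rescale each $d$ so that $\max_{|S|=\ell}\operatorname{gap}_d(S)=1$.

In a set attaining this maximum, at least $\ell/2$ indices have the same slope in \eqref{eq:deriv}. Given the other bits, the derivative then takes at least $2^{\ell/2}$ equally likely values, which are at least $\min\{h,u\}$ apart. Put $\Delta=(2N+1)rp$. For every vertex $w$ and every fixed $\xi\in\R^p$, it follows that
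\begin{equation}\label{eq:band}
\Prob\big(|F_b'(w;d)-d^T\xi|\le\Delta\text{ for some edge direction $d$ at $w$}\big)\le\epsilon_2 .
\end{equation}

Next, let $S_d$ be maximal under inclusion with $\operatorname{gap}_d(S_d)>1$. Then $|S_d|<\ell$. By maximality, every $d^Tx_j$ is within distance $1$ of a combination of the numbers $(d^Tx_l)_{l\in S_d}$ with coefficients in $\{-1,0,1\}$.

Among the rescaled edge directions, choose $d_1,\dots,d_p$ with the largest absolute determinant. By Cramer's rule, every edge direction is a combination of these with coefficients in $[-1,1]$. Let $\tilde x_j\in\{-1,0,1\}^{p\ell}$ list the coefficients that approximate $d_1^Tx_j,\dots,d_p^Tx_j$, padded with zeros. Since $d_1,\dots,d_p$ is a basis, there is a linear map $L$ for which $d_i^TL\tilde x_j$ is the $i$-th of these approximations, for all $i$ and $j$. Hence
\begin{equation}\label{eq:round}
|d^T(x_j-L\tilde x_j)|\le p\qquad\text{for all $j$ and all edge directions $d$}.
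\end{equation}
Put $\hat x_j=(\tilde x_j,1)$ and $T_S(b)=\sum_{j\in S}b_j\hat x_j$. The last coordinate keeps track of the sample size.

\medskip\noindent\emph{Step 3: few observations are exceptional.}
Define
\[
Q=\lceil u/h\rceil\le\kappa,\qquad m=\big(8Q^2(p\ell+1)\big)^2,\qquad\chi=p+\ell+2\ell m .
\]
A set $S$ \emph{masks} an index $i\notin S$ if $|S|\le m$ and the laws of $T_S$ and $T_S+\hat x_i$ have total variation distance at most $1/(2Q)$. The two \emph{sides} of a vertex $w$ are $\{j:w^Tx_j\ge y_j\}$ and $\{j:w^Tx_j<y_j\}$.

Call $i$ \emph{exceptional} if there are a vertex $w_i$ and a set $X_i$ of at most $\chi$ indices such that no set that avoids $X_i$ and lies on one side of $w_i$ masks $i$. Let $U$ be the set of exceptional indices, which does not depend on $b$. We claim that
\begin{equation}\label{eq:U}
|U|<(2\chi+1)(2m^2)^{p+3}.
\end{equation}

Suppose otherwise. Join distinct $i,j\in U$ if $j\in X_i$ or $i\in X_j$. Every subgraph has average degree at most $2\chi$, so there is an independent set of size at least $(2m^2)^{p+3}$. Apply Lemma~\ref{lem:sequence} to it with $t=\lceil2\log_2m\rceil$. We obtain $i_1,\dots,i_m$ such that, for each $l$, the set $S_{l-1}=\{i_1,\dots,i_{l-1}\}$ avoids $X_{i_l}$ and lies on one side of $w_{i_l}$. Thus $S_{l-1}$ does not mask $i_l$.

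The law of $T_{S_l}$ is the equal mixture of the laws of $T_{S_{l-1}}$ and $T_{S_{l-1}}+\hat x_{i_l}$. Its entropy, in nats, exceeds their common entropy by their average relative entropy with respect to the mixture. Each is at total variation distance more than $1/(4Q)$ from the mixture. By Pinsker's inequality, the entropy increases by more than $1/(8Q^2)$. But $T_{S_m}$ takes at most $(2m+1)^{p\ell+1}$ values, so
\[
\frac m{8Q^2}<(p\ell+1)\ln(2m+1).
\]
This says that $\sqrt m<\ln(2m+1)$, which is false for $m\ge9$. The claim \eqref{eq:U} follows.

\medskip\noindent\emph{Step 4: masking the cost of an observation.}
Fix $i\notin U$ and a vertex $w$ with $i\in V(w)$ and $|V(w)|\le\ell$. We can successively choose $2\ell$ disjoint sets that avoid $J(w)\cup V(w)$, each of which masks $i$ and lies on one side of $w$. Indeed, at most $\chi$ indices are excluded at any stage. Keep $\ell$ of these sets that lie on the same side, and call their union $S$.

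All indices in $S$ have the same slope $s$ in \eqref{eq:deriv}. Set
\[
(q,\theta)=(1,u)\ \text{ if }s=-u,\qquad(q,\theta)=(-Q,Qh)\ \text{ if }s=h .
\]
In both cases $sq=-\theta$ and $u\le\theta\le r$.

We show that every set $\mathcal T$ of lattice points satisfies
\begin{equation}\label{eq:shift}
\Prob(T_S\in\mathcal T)\le4\,\Prob(T_S+q\hat x_i\in\mathcal T)+\epsilon_1 .
\end{equation}
The argument resembles the blanket decomposition used in differential privacy~\cite{BBGN}. For each of the $\ell$ sets, the law of its sum and the translate of that law by $q\hat x_i$ are at total variation distance at most $1/2$, by the triangle inequality. Both laws therefore dominate a common measure of mass $1/2$. Generate the sum together with a fair coin so that its law restricted to heads is this common measure. Do so independently for the $\ell$ sets.

For each coin, the probability that it shows heads and $T_S\in\mathcal T$ is at most $\Prob(T_S+q\hat x_i\in\mathcal T)$. Summing over the coins shows that the probability of having at least $\ell/4$ heads and $T_S\in\mathcal T$ is at most four times this number. By Hoeffding's inequality, fewer than $\ell/4$ heads occur with probability at most $\epsilon_1$. This proves \eqref{eq:shift}.

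Now condition on the bits outside $S$. Let $\mathcal T$ consist of the values $T_S(b)$ for which $|b|=N$ and $w$ solves $(P_b)$. Suppose that $b'$ has the same bits outside $S$, and that $T_S(b')+q\hat x_i=T_S(b)$ for such a $b$. Then $|b'|=N-q$. Also, $w$ is feasible for $(P_{b'})$, with the same feasible edge directions as for $(P_b)$. For each edge direction $d$ at $w$,
\[
F_{b'}'(w;d)-\theta d^Tx_i-F_b'(w;d)=s\,d^T\Big(\sum_{j\in S}(b'_j-b_j)x_j+qx_i\Big).
\]
The vector in parentheses vanishes when every $x_j$, including $x_i$, is replaced by $L\tilde x_j$. By \eqref{eq:round}, the right-hand side has absolute value at most $\Delta$.

Let $(P_{b'}^{i,\theta})$ be the problem $(P_{b'})$ with the linear function $w'\mapsto\theta\,w'^Tx_i$ subtracted from its objective. We have shown that its feasible edge derivatives at $w$ are at least $-\Delta$. Outside the event in \eqref{eq:band}, taken with $\xi=\theta x_i$, they are all positive. Averaging \eqref{eq:shift} over the bits outside $S$ gives
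\begin{multline}\label{eq:compare}
\Prob\big(|b|=N,\ w\text{ solves }(P_b)\big)\\
\le4\,\Prob\big(|b|=N-q,\ w\text{ is the unique solution of }(P_b^{i,\theta})\big)+\epsilon_1+4\epsilon_2 .
\end{multline}
For a vertex with $|V(w)|>\ell$, the left-hand side is at most $2^{-\ell}\le\epsilon_1$, because $b$ must vanish on $V(w)$.

\medskip\noindent\emph{Step 5: counting support constraints.}
As in~\cite{CC}, call $i$ a \emph{support constraint} of $(P_b)$ if $b_i=1$ and deleting the $i$-th constraint, while keeping its cost, lowers the optimal value. There are at most $p$ support constraints. Indeed, the constraints and the convex set on which $F_b$ is below its optimal value have empty intersection, whereas the constraints alone have a common point. By Helly's theorem, at most $p$ constraints already exclude that convex set, and no other constraint can be a support constraint.

Suppose that $w$ is the unique solution of $(P_b^{i,\theta})$, where $\theta\ge u$ and $i\in V(w)$. Then $b_i=0$. Let $b^+$ be obtained from $b$ by setting this bit to one. Every $w'$ feasible for $(P_{b^+})$ satisfies $(w'-w)^Tx_i>0$, and therefore
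\[
F_b(w')-F_b(w)>\theta(w'-w)^Tx_i\ge u(w'-w)^Tx_i\ge c_i(w^Tx_i)-c_i(w'^Tx_i).
\]
The last inequality holds because the slope of $c_i$ is at least $-u$. Hence $F_{b^+}(w')>F_{b^+}(w)$, and $i$ is a support constraint of $(P_{b^+})$.

Fix $i\notin U$, and sum over the vertices $w$ with $i\in V(w)$, using \eqref{eq:compare} when $|V(w)|\le\ell$. For each of the two pairs $(q,\theta)$, the events on its right-hand side are disjoint. Since $b$ and $b^+$ are equally likely, we obtain
\begin{multline*}
\Prob\big(|b|=N,\ i\in V(w(b))\big)\le(5N)^p(\epsilon_1+4\epsilon_2)\\
+4\sum_{q\in\{1,-Q\}}\Prob\big(|b|=N-q+1,\ i\text{ is a support constraint of }(P_b)\big).
\end{multline*}
Now sum over $i\notin U$ and divide by $\Prob(|b|=N)$. By \eqref{eq:ell}, and because $N$ is the most likely value of $|b|$,
\[
\E\big[\,|V(w(b))\setminus U|\ \big|\ |b|=N\big]\le8p+1 .
\]
By Lemma~\ref{lem:VC} and \eqref{eq:U}, the expected number of violated constraints in $U$ is $O(p^2\ln(\kappa p\ln N))$. Adding the two bounds and dividing by $N$ completes the proof.
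\end{proof}

\begin{thebibliography}{99}

\bibitem{Ban} G.-Y. Ban, C. Rudin, The big data newsvendor: Practical insights from machine learning, Operations Research 67 (2019) 90--108.

\bibitem{MPM} M. A. Mu\~noz, S. Pineda, J. M. Morales, A bilevel framework for decision-making under uncertainty with contextual information, Omega 108 (2022) 102575.

\bibitem{BK} D. Bertsimas, N. Kallus, From predictive to prescriptive analytics, Management Science 66 (2020) 1025--1044.

\bibitem{CC} G. Calafiore, M. C. Campi, Uncertain convex programs: Randomized solutions and confidence levels, Mathematical Programming 102 (2005) 25--46.

\bibitem{CG} M. C. Campi, S. Garatti, The exact feasibility of randomized solutions of uncertain convex programs, SIAM Journal on Optimization 19 (2008) 1211--1230.

\bibitem{Cal} G. C. Calafiore, Conformal prediction and scenario optimization bridge: Discarded constraints and modular risk allocation, arXiv:2603.19396 (2026).

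\bibitem{CL} R. Chen, J. Luedtke, On sample average approximation for two-stage stochastic programs without relatively complete recourse, arXiv:1912.13078.

\bibitem{Liu} R. P. Liu, On feasibility of sample average approximation solutions, arXiv:1904.00137.

\bibitem{LL} H. Lam, F. Li, General feasibility bounds for sample average approximation via Vapnik--Chervonenkis dimension, arXiv:2103.01324.

\bibitem{dFVR} D. P. de Farias, B. Van Roy, On constraint sampling in the linear programming approach to approximate dynamic programming, Mathematics of Operations Research 29 (2004) 462--478.

\bibitem{AO} P. Auer, R. Ortner, A new PAC bound for intersection-closed concept classes, Machine Learning 66 (2007) 151--163.

\bibitem{Fel} V. Feldman, Generalization of ERM in stochastic convex optimization: The dimension strikes back, Advances in Neural Information Processing Systems 29 (2016).

\bibitem{BMM} P. L. Bartlett, V. Maiorov, R. Meir, Almost linear VC-dimension bounds for piecewise polynomial networks, Neural Computation 10 (1998) 2159--2173.

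\bibitem{Roc} R. T. Rockafellar, Characterization of the subdifferentials of convex functions, Pacific Journal of Mathematics 17 (1966) 497--510.

\bibitem{APPRS} N. Alon, J. Pach, R. Pinchasi, R. Radoi\v{c}i\'c, M. Sharir, Crossing patterns of semi-algebraic sets, Journal of Combinatorial Theory, Series A 111 (2005) 310--326.

\bibitem{TV} T. Tao, V. Vu, Inverse Littlewood--Offord theorems and the condition number of random discrete matrices, Annals of Mathematics 169 (2009) 595--632.

\bibitem{AK} B. Awerbuch, R. Kleinberg, Online linear optimization and adaptive routing, Journal of Computer and System Sciences 74 (2008) 97--114.

\bibitem{BBGN} B. Balle, J. Bell, A. Gasc\'on, K. Nissim, The privacy blanket of the shuffle model, in: Advances in Cryptology, CRYPTO 2019.

\end{thebibliography}

\end{document}
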